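\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\CX}{\mathcal{X}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\CI}{\mathcal{I}}
\newcommand{\CA}{\mathcal{A}}
\newcommand{\predictors}{\mathcal{F}_{\mathcal{X}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mcalset}{\operatorname{mcal}}
\newcommand{\dCE}{\mathrm{dCE}}
\newcommand{\dMC}{\mathrm{dMC}}
\newcommand{\dIMC}{\mathrm{dIMC}}
\newcommand{\cdMC}{\widetilde{\mathrm{dMC}}}

\title{Ties, Partitions, and the Continuized Distance to Multicalibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
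\maketitle

\begin{abstract}
The distance from a predictor to the nearest multicalibrated predictor can jump under an arbitrarily small change in the ground truth. \citet{derhake} remove these jumps by passing to a \emph{continuized} distance. Their main theorem says that this distance is $1$-Lipschitz in the ground truth and that all of its local minima are global. Their proof passes through intersection multicalibration, then disjoint groups, then ordinary calibration.

We give a short, self-contained proof that needs none of these reductions. It rests on one observation: if distinct subsets of the domain have distinct mean labels, then \emph{no group can split a level set of a multicalibrated predictor}. This yields a formula for the continuized distance as a minimum over a fixed family of partitions, and both properties can be read off from it. One further identity recovers the equivalence with the distance to intersection multicalibration.
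\end{abstract}

\section{Introduction}

A predictor is calibrated if the mean label is $v$ among the points where it predicts $v$. It is \emph{multicalibrated} if this remains true inside each of several, possibly overlapping, groups \citep{hebert}. \citet{blasiok} proposed measuring miscalibration by the $\ell_1$ distance $\dCE$ to the calibrated predictors. The analogue for several groups is the distance $\dMC$ to the multicalibrated predictors.

\citet{derhake} showed that $\dMC$ is discontinuous in the ground truth, so that in general it cannot be estimated from samples. They replaced it by its upper limit $\cdMC$ over nearby ground truths. An upper limit need not be continuous, but they proved that this one is $1$-Lipschitz, and that as a function of the predictor it has no spurious local minima. They first establish these properties for a second metric, $\dIMC$, defined using all intersections of groups, and then show that the two metrics agree. We ask:
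\begin{center}\emph{
(1) Can the properties of $\cdMC$ be obtained directly from its definition?\\
(2) Why does it agree with a metric defined by intersections?}
\end{center}
A single formula answers both questions.

\subsection{Notation and Background}

We work in the setting of \citet{derhake}, and cite their results by the numbering of the arXiv version. The domain $\CX$ is finite and carries a fixed distribution $\mu$ with $\mu(x)>0$ for all $x$. Predictors and ground truths are both elements of $\predictors=[0,1]^\CX$. Under the ground truth $p$, the label of $x$ is Bernoulli with mean $p(x)$. For $h:\CX\to\mathbb{R}$ and nonempty $A\subseteq\CX$, write
\[
\|h\|_1:=\sum_{x\in\CX}\mu(x)|h(x)|,
\qquad
h[A]:=\frac{1}{\mu(A)}\sum_{x\in A}\mu(x)h(x).
\]
Thus $p[A]$ is the mean label on $A$. Let $B_\eps(p):=\{q\in\predictors:\|q-p\|_1\le\eps\}$. Throughout, $\CC$ is a collection of subsets of $\CX$, called \emph{groups}, that covers $\CX$.

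\begin{definition}[Multicalibration]
A predictor $g$ is \emph{$\CC$-multicalibrated} for $p$ if $p[S\cap g^{-1}(v)]=v$ for every $S\in\CC$ and every $v$ with $S\cap g^{-1}(v)\neq\emptyset$. These predictors form the set $\mcalset_\CC(p)$.
\end{definition}

\begin{definition}[Distances to Multicalibration; \citealp{derhake}]
Let $\CI(\CC)$ consist of all intersections of one or more groups. For $f,p\in\predictors$, set
\begin{align*}
\dMC_{\CC,p}(f)&:=\inf_{g\in\mcalset_\CC(p)}\|f-g\|_1,\\
\cdMC_{\CC,p}(f)&:=\lim_{\eps\to0^+}\ \sup_{q\in B_\eps(p)}\dMC_{\CC,q}(f),\\
\dIMC_{\CC,p}(f)&:=\dMC_{\CI(\CC),p}(f).
\end{align*}
\end{definition}

\subsection{Summary of Contributions}

\paragraph{A Direct Proof.}
Theorem~\ref{thm:main} contains the main theorem of \citet[Theorem~13]{derhake}, with the same hypotheses and the same constant. Averaging the ground truth over the blocks of a partition always gives a multicalibrated predictor, provided no group splits a block. We observe that for a dense set of ground truths there are \emph{no other} multicalibrated predictors. Block averages move continuously with the ground truth, so $\cdMC$ is the distance to them at every ground truth.

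\paragraph{What Is No Longer Needed.}
The original proof has five stages:
\begin{enumerate}
\item $\dCE$ is Lipschitz in the ground truth (their Lemma~10).
\item The same holds for $\dMC$ with disjoint groups, by exchanging and gluing optimal predictors (Lemma~17).
\item $\CI(\CC)$ can be replaced by a disjoint collection, by two closure lemmas and a downward induction (Lemma~19).
\item $\dMC=\dIMC$ for almost every ground truth (Proposition~16).
\item $\cdMC=\dIMC$ for every ground truth (Proposition~20).
\end{enumerate}
Two further lemmas show that the optimal predictors used along the way exist. Our proof of the main theorem involves neither $\dCE$ nor $\dIMC$, never changes the collection $\CC$, and has no gluing or induction. The saving comes from describing the multicalibrated predictors explicitly at a generic ground truth. Once that is done, stages 1--3 can be replaced by the one-line inequality~\eqref{eq:contract}.

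\paragraph{Intersections as a Consequence.}
The results about $\dIMC$ are of interest in their own right, so we prove them too. Theorem~\ref{thm:intersections} recovers Theorem~15 and Propositions~16 and~20 of \citet{derhake} by multiplying out one product of indicators.

\subsection{Related Work}

The closest work is \citet{derhake}, which contains the only earlier proof we know of. We keep several of its ingredients. The hyperplanes on which two subsets have equal means come from their Proposition~16, and passing to the limit from a dense set comes from their Proposition~20. The fact that averaging is a contraction appears in their proof of Lemma~10, and the line-segment argument for local minima is their proof of Proposition~7. Our formula could also be deduced from their final decomposition of $\cdMC$ into $\dCE$ terms. What we add is the level-set argument of Lemma~\ref{lem:ties}(b), which gives the formula at the outset and makes the reductions unnecessary.

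Describing calibrated predictors by partitions is standard. \citet{omni} call the block average the \emph{canonical predictor} of a partition. They also exploit the closure of multicalibration under linear combinations, as we do in Section~\ref{sec:intersections}. For a single group, \citet[Section~2]{qiao} writes $\dCE$ as a minimum over all partitions and deduces continuity in the distribution one partition at a time. Our Lipschitz estimate follows the same pattern. The proofs below do not rely on any of these results.

\section{A Partition Approach to the Continuized Distance}

We state the formula and the main theorem first. Section~\ref{sec:ties} proves the one lemma we need, and Section~\ref{sec:proof} finishes the argument.

\begin{definition}[Compatible Partitions]
A partition $\pi$ of $\CX$ into nonempty blocks is \emph{compatible} with $\CC$ if every group is a union of blocks. Let $\Pi$ be the set of compatible partitions. For $p\in\predictors$, the \emph{block average} $p_\pi\in\predictors$ takes the value $p[A]$ on each block $A\in\pi$.
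\end{definition}

The set $\Pi$ is finite, contains the partition into singletons, and does not depend on the ground truth.

\begin{theorem}\label{thm:main}
Let $\CC$ cover $\CX$. For all $f,p\in\predictors$,
\begin{equation}\label{eq:formula}
\cdMC_{\CC,p}(f)=\min_{\pi\in\Pi}\|f-p_\pi\|_1 .
\end{equation}
Moreover:
\begin{enumerate}
\item Every local minimum of $f\mapsto\cdMC_{\CC,p}(f)$ on $\predictors$ is a global minimum.
\item $\bigl|\cdMC_{\CC,p}(f)-\cdMC_{\CC,q}(f)\bigr|\le\|p-q\|_1$ for all $f,p,q\in\predictors$.
\end{enumerate}
\end{theorem}

\subsection{Ground Truths Without Ties}\label{sec:ties}

Call $q\in\predictors$ \emph{tie-free} if $q[A]\neq q[A']$ for all distinct nonempty $A,A'\subseteq\CX$.

\begin{lemma}\label{lem:ties}
Let $\CC$ cover $\CX$.
\begin{enumerate}
\item[(a)] For every $q\in\predictors$ and $\pi\in\Pi$, we have $q_\pi\in\mcalset_\CC(q)$.
\item[(b)] If $q$ is tie-free, then every $g\in\mcalset_\CC(q)$ equals $q_\pi$ for some $\pi\in\Pi$.
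\item[(c)] Lebesgue-almost every $q\in\predictors$ is tie-free. In particular, tie-free ground truths are dense in $\predictors$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $S\in\CC$, the set $S\cap q_\pi^{-1}(v)$ is a disjoint union of blocks, and $q$ has mean $v$ on each of them. If the union is nonempty, $q$ has mean $v$ on it as well.

(b) Let $L=g^{-1}(v)$ be a nonempty level set. By multicalibration, $q$ has the same mean $v$ on all the nonempty sets $S\cap L$ with $S\in\CC$. Since $q$ is tie-free, these sets coincide. Since they cover $L$, each of them equals $L$. Hence $q[L]=v$, and $L$ lies inside every group that it meets. The level sets of $g$ therefore form a compatible partition $\pi$, and $g=q_\pi$.

(c) For distinct nonempty $A,A'$, the linear functional $q\mapsto q[A]-q[A']$ is nonzero: evaluate it at the indicator of a point lying in exactly one of the two sets. So the ground truths with a tie lie in finitely many hyperplanes, which form a null set.
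\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{proof}
Fix $f$, and let $\Phi(p)$ denote the right side of \eqref{eq:formula}. For any partition $\pi$,
\begin{equation}\label{eq:contract}
\|p_\pi-q_\pi\|_1=\sum_{A\in\pi}\Bigl|\sum_{x\in A}\mu(x)\bigl(p(x)-q(x)\bigr)\Bigr|\le\|p-q\|_1 .
\end{equation}
Thus each function $p\mapsto\|f-p_\pi\|_1$ is $1$-Lipschitz, and so is their minimum $\Phi$.

By Lemma~\ref{lem:ties}, we have $\dMC_{\CC,q}(f)\le\Phi(q)$ for every $q$, with equality for a dense set of $q$. For every $\eps>0$, the ball $B_\eps(p)$ contains a point of that set, and $\Phi$ stays within $\eps$ of $\Phi(p)$ on the ball. Therefore
\[
\Phi(p)-\eps\ \le\ \sup_{q\in B_\eps(p)}\dMC_{\CC,q}(f)\ \le\ \Phi(p)+\eps .
\]
Letting $\eps\to0^+$ proves \eqref{eq:formula}, and with it property~2.

For property~1, suppose that $d:=\cdMC_{\CC,p}(f)>0$, and let $\pi$ attain the minimum in \eqref{eq:formula}. For $0<t\le1$, the predictor $f_t=(1-t)f+tp_\pi$ satisfies
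\[
\cdMC_{\CC,p}(f_t)\le\|f_t-p_\pi\|_1=(1-t)d<d .
\]
Since $f_t\to f$ as $t\to0$, the predictor $f$ is not a local minimum. Every local minimum thus has value $0$ and is global.
\end{proof}

\section{Recovering Intersection Multicalibration}\label{sec:intersections}

We now turn to the second question. Requiring calibration on all intersections has the same effect as removing ties: it leaves exactly the block averages.

\begin{theorem}\label{thm:intersections}
Let $\CC$ cover $\CX$. For every $p\in\predictors$,
\begin{equation}\label{eq:intersections}
\mcalset_{\CI(\CC)}(p)=\{p_\pi:\pi\in\Pi\}.
\end{equation}
Consequently:
\begin{enumerate}
\item $\dIMC_{\CC,p}(f)=\cdMC_{\CC,p}(f)$ for all $f$ and $p$, so $\dIMC$ has both properties in Theorem~\ref{thm:main}.
\item For Lebesgue-almost every $p$, we have $\dMC_{\CC,p}(f)=\dIMC_{\CC,p}(f)$ for all $f$ simultaneously.
\end{enumerate}
\end{theorem}

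\begin{proof}
An intersection of unions of blocks is a union of blocks. So every $\pi\in\Pi$ is compatible with $\CI(\CC)$, and Lemma~\ref{lem:ties}(a), applied to $\CI(\CC)$, gives $p_\pi\in\mcalset_{\CI(\CC)}(p)$.

Conversely, let $g\in\mcalset_{\CI(\CC)}(p)$. Put two points in the same block if they have the same value of $g$ and belong to the same groups. This defines a partition $\pi\in\Pi$. Take a block $A$, let $v$ be the value of $g$ on it, and let $\CA\subseteq\CC$ be the set of groups containing it. With $L=g^{-1}(v)$,
\[
\one_A=\one_L\prod_{S\in\CA}\one_S\prod_{S\in\CC\setminus\CA}(1-\one_S).
\]
Since $\CC$ covers $\CX$, the set $\CA$ is nonempty. Multiplying out therefore writes $\one_A$ as a linear combination of indicators $\one_{L\cap T}$ with $T\in\CI(\CC)$. Each of these satisfies $\E_\mu[(p-v)\one_{L\cap T}]=0$, by multicalibration if $L\cap T\ne\emptyset$ and trivially otherwise. Hence $\E_\mu[(p-v)\one_A]=0$, that is, $p[A]=v$. So $g=p_\pi$, which proves \eqref{eq:intersections}.

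The first consequence follows by comparing \eqref{eq:intersections} with \eqref{eq:formula}. For the second, Lemma~\ref{lem:ties} and \eqref{eq:intersections} show that $\mcalset_\CC(p)=\mcalset_{\CI(\CC)}(p)$ for every tie-free $p$, and hence for almost every $p$.
\end{proof}

\paragraph{Discussion and Implications.}
The three-point example of \citet[Proposition~9]{derhake} shows what a tie does. Take $\mu$ uniform on $\{1,2,3\}$, groups $\{1,2\}$ and $\{2,3\}$, and $p=(0.8,0.2,0.8)$. Both groups have mean $1/2$. The constant predictor $f=1/2$ is therefore multicalibrated, although both groups split its only level set, and $\dMC_{\CC,p}(f)=0$. The only compatible partition consists of singletons, so \eqref{eq:formula} gives $\cdMC_{\CC,p}(f)=\|f-p\|_1=0.3$.

The specific form of the norm enters only in \eqref{eq:contract}. By Jensen's inequality, block averaging is a contraction in every $\mu$-weighted $\ell_r$ norm with $1\le r\le\infty$. Both theorems therefore hold, with the same proofs, when $\ell_1$ is replaced throughout by $\ell_r$.

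\section{Conclusions and Future Work}

The continuized distance to multicalibration is the distance to the block averages of the ground truth over partitions compatible with the groups. Any other multicalibrated predictor requires an exact tie between two subset means, and an arbitrarily small perturbation removes all such ties.

Our argument uses the finiteness of $\CX$, most importantly in Lemma~\ref{lem:ties}(c), where there are only finitely many ties to avoid. It does not address the extension to infinite domains raised by \citet{derhake}. It would also be useful to know what replaces Lemma~\ref{lem:ties}(b) for approximately multicalibrated predictors, where near-ties matter as much as exact ones.

\end{document}
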